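# What Busy Times Certify: Sound Probing and the Threshold of False Saturation in Hybrid Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The multipath algorithm HyMAB sets its rates by extrapolating measured busy times, on the assumption that the airtimes in an interference domain add up. They do not when two links of the domain can transmit together. We ask what the measurements certify in that case, for symmetric conflict graphs and exact measurements. First, the extrapolated rates are schedulable for every network and every collision-free MAC if and only if each probe uses a single path. Second, a busy time close to one can be a false alarm, and we find the load at which this becomes possible. Consider ideal CSMA in steady state, where each link conflicts with at most Δ others. As Δ grows, the largest fraction of the capacity region on which all idle times stay bounded away from zero, uniformly over such networks, is (ln Δ + 2√(ln Δ) + O(ln ln Δ))/Δ. Below this threshold, every idle time is at least Δ^(−1−o(1)). Above it, an idle time can be arbitrarily small. The best earlier guarantee in terms of Δ that we know of is 1/Δ, and we improve it explicitly for every Δ ≥ 3.**

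***Index Terms*— Busy time, hybrid networks, CSMA, capacity region, hard-core model.**

## I. Introduction

Interference graphs are hard to measure, whereas WiFi and power-line devices can readily measure how long they find the medium busy. Henri, Vlachou and Thiran [1] build HyMAB on this observation. A source probes a multipath at a few rates, fits a linear model to the busy times of its links, and picks the largest rate whose predicted busy times respect a margin. If a probe returns a busy time close to one, it is repeated at half the rate.

The linear model equates the busy time of a link with the *sum* of the airtimes in its interference domain. A device, however, senses their *union*. Take a link with airtime 0.2 and two neighbors with airtime 0.4 that do not conflict with each other. The sum is 1, which indicates saturation. Under ideal CSMA, the middle link measures 0.8. A scheduler needs only 0.6 of the time. This raises two questions.

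*Question 1:* Can extrapolated busy times approve rates that no schedule supports?

*Question 2:* How far from capacity can a network be when one of its links senses the medium busy almost always?

Section II answers Question 1. Probing one path at a time is always safe, and every other choice of probes fails on some network. The safe direction adapts an argument from graph coloring [2].

Section III answers Question 2 under ideal CSMA and contains our main result. If each link has at most $\Delta$ conflicts, the union bound excludes false saturation below a fraction $1/\Delta$ of capacity [3]. One might expect every load below capacity to leave an idle time that depends only on $\Delta$ and on the slack, as it does under node-exclusive interference [4]. This is false. The true threshold is of order $\ln\Delta/\Delta$, and we determine its first two terms. Section IV reviews related work and Section V concludes. The theorems are proved in the Appendix.

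## II. Busy Times With Overlapping Transmissions

### A. Network Model

The *conflict graph* $G$ has one vertex per link. Two links are adjacent if they cannot be active together. We write $N(v)$ for the neighbors of $v$ and $\mathcal I_v=N(v)\cup\{v\}$ for its interference domain. We allow any finite $G$: in a hybrid network, the links of $G$ can be joined into paths by fast wired hops that conflict with nothing.

A collision-free MAC in steady state is described by the law of the set $I$ of active links, which is an independent set of $G$. Protocol overheads are ignored. The *airtime*, *busy time* and *idle time* of $v$ are

$$s_v=\mathbb P(v\in I),\qquad \mu_v=\mathbb P(I\cap\mathcal I_v\ne\emptyset),\qquad f_v=1-\mu_v .$$

Sending rate $x_j$ on each path $P_j$ requires the airtimes $s_v(\boldsymbol x)=\sum_{j:v\in P_j}x_j/c_v$, where $c_v$ is the capacity of $v$.

The *capacity region* $\mathcal C$ is the convex hull of the indicator vectors of the independent sets. The *load* of $\boldsymbol s$ is

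$$\rho(\boldsymbol s)=\min\{\rho:\boldsymbol s\in\rho\,\mathcal C\},$$

so $\boldsymbol s$ is schedulable if and only if $\rho(\boldsymbol s)\le1$. The load is monotone and subadditive. On a bipartite graph, it is the largest total airtime of a single link or of two adjacent links.

### B. Which Probes Are Sound

For a multipath of $M$ paths, HyMAB probes at $M$ linearly independent nonnegative rate vectors $\boldsymbol x^{(i)}$ and records the busy times $\mu_v^{(i)}$. At the rate vector $\boldsymbol x=\sum_i\gamma_i\boldsymbol x^{(i)}$, its linear model predicts

$$\hat\mu_v(\boldsymbol x)=\sum_i\gamma_i\mu_v^{(i)} .$$

We assume that the measurements are exact and that the multipath carries the only traffic. The probes are *sound* if

$$\rho(\boldsymbol s(\boldsymbol x))\le\max_v\hat\mu_v(\boldsymbol x)\tag{1}$$

for all $\boldsymbol x\succeq\boldsymbol 0$, in every network and for every collision-free way of carrying the probes.

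**Theorem 1:** Inequality (1) holds whenever all $\gamma_i\ge0$. The probes are sound if and only if each of them uses a single path.

*Proof:* See Appendix A. ∎

The authors of [1] chose single-path probes because these withstood noise better in their experiments. Theorem 1 gives a second reason, which holds without noise.

## III. Busy Times Under Ideal CSMA

### A. False Saturation

Under ideal CSMA [5], link $v$ has a *fugacity* $\lambda_v>0$, the ratio of its mean transmission time to its mean back-off time. The set $I$ follows the *hard-core law*

$$\mathbb P(I)\propto\prod_{v\in I}\lambda_v$$

on independent sets. We call $(G,\boldsymbol\lambda)$ a *CSMA network*, and its load is the load of its airtimes. The map $\boldsymbol\lambda\mapsto\boldsymbol s$ is a homeomorphism onto the interior of $\mathcal C$ [6], [7]. Hence the airtimes determine the busy times. Adding $v$ to an active set that avoids $\mathcal I_v$ shows that

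$$s_v=\lambda_vf_v=\frac{\lambda_v}{1+\lambda_v}\,\mathbb P(I\cap N(v)=\emptyset).\tag{2}$$

Let $\theta(\Delta,\delta)$ be the supremum of the $\theta\le1$ such that every CSMA network with degrees at most $\Delta$ and load at most $\theta$ has all idle times at least $\delta$. This is the fraction of capacity on which a busy-time test with margin $\delta$ never raises an alarm. The *threshold of false saturation* is

$$\theta^*(\Delta)=\sup_{\delta>0}\theta(\Delta,\delta).$$

The union bound gives $\mu_v\le\Delta\rho$, and hence $\theta(\Delta,\delta)\ge(1-\delta)/\Delta$.

### B. An Explicit Guarantee

Let $W>0$ be defined by $We^W=\Delta$. Then $W>1$ for $\Delta\ge3$, and $W\sim\ln\Delta$.

**Theorem 2:** In a CSMA network with degrees at most $\Delta$ and load $\rho\le W/\Delta$, every link satisfies

$$\lambda_v\le 1/W\qquad\text{and}\qquad f_v\ge\exp\big(-(1+1/W)(\Delta+1)\rho\big).$$

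*Proof:* See Appendix C. ∎

For $\Delta=20$ and the margin $\delta=0.05$ used in [1], this guarantees a load of 0.098. The union bound guarantees 0.0475.

### C. The Threshold

From now on, $\ell=\ln\Delta$.

**Theorem 3:** The following hold for all sufficiently large $\Delta$.

(a) In every CSMA network with degrees at most $\Delta$ and load at most $(\ell+2\sqrt\ell-5\ln\ell)/\Delta$, all idle times are at least $e^{-2\sqrt\ell}/\Delta$.

(b) For every $\delta>0$, some CSMA network with degrees at most $\Delta$ and load at most $(\ell+2\sqrt\ell+21\ln\ell)/\Delta$ has an idle time below $\delta$ and a fugacity above $1/\delta$.

Consequently,

$$\theta^*(\Delta)=\frac{\ln\Delta+2\sqrt{\ln\Delta}+O(\ln\ln\Delta)}{\Delta}.$$

*Proof:* See Appendices C and D. ∎

The second term has an informal explanation. Let the load be $(\ell+g)/\Delta$. A link with airtime $a/\Delta$, whose neighbors use the rest of this load, needs a fugacity of roughly $e^{g-a}$. Suppose that $\Delta$ such links take turns, $a$ at a time. A common neighbor is then idle for a fraction of roughly $e^{-a(g-a)}$ of the time. Once this is well below $1/\Delta$, that neighbor needs a still larger fugacity, and the effect feeds on itself. As $a(g-a)$ peaks at $g^2/4$, the runaway starts at $g=2\sqrt\ell$.

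**Corollary 1:** As $\Delta\to\infty$, uniformly in $\delta\in(0,1)$,

$$\theta(\Delta,\delta)=(1+o(1))\,\frac{\min\{\ln(1/\delta),\ \ln\Delta\}}{\Delta}.$$

*Proof:* Theorem 2 gives the lower bound. For the upper bound, $\theta(\Delta,\delta)\le\theta^*(\Delta)$. Moreover, take a star whose center has airtime $\varepsilon$ and whose $\Delta$ leaves have airtime $\theta-\varepsilon$. Its load is $\theta$. As $\varepsilon\to0$, the idle time of the center tends to $(1-\theta)^\Delta\le e^{-\theta\Delta}$. ∎

To first order, lowering the margin therefore improves the worst-case guarantee until $\delta=1/\Delta$, and no further.

### D. Discussion on the Conflict Graph

*False saturation needs odd cycles.* If $G$ is bipartite, then so is $G-v$, and under its hard-core law the events $\{u\notin I\}$, $u\in N(v)$, are positively correlated by the FKG inequality [8]. Each has probability $1-s_u/(1-s_v)\ge(1-\rho)/(1-s_v)$. Hence $f_v\ge(1-\rho)^\Delta$ at every load.

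*The degree cannot be replaced by the interference degree.* The latter is the largest number $\chi$ of pairwise compatible neighbors of a link. The union bound excludes false saturation at loads below $1/\chi$ [3], and this is tight. Take the complete multipartite graph with $q$ parts of size $\chi$ and all fugacities equal to $\lambda=q^{-1/2}$. Its load is at most $(1+\lambda)^{\chi-1}/\chi$, which tends to $1/\chi$ as $q\to\infty$. Its idle times are at most $(1+\lambda)^{\chi-1}/(q\chi\lambda)$, which tends to zero.

## IV. Related Work

*Admission Control:* Busy times are a common signal for admitting flows [9], [10]. The additive constraint of [1] is a known sufficient condition for schedulability [11]. Körner, Pilotto and Simonyi [2] proved that the local chromatic number of a graph is at least its fractional chromatic number. The first assertion of Theorem 1 is a weighted form of their result and uses their random-order argument. We add the application to probing and the converse.

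*Bounded Fugacities:* Jiang et al. [3] bound the fugacities at loads below $1/\Delta$, or below $1/\chi$. We know of no larger range that is valid for all graphs and independent of their size. General bounds for maximum-entropy distributions, such as [12], grow with the dimension. Kahn and Kayll [4] proved that, for matchings in graphs, the fugacities are bounded at every fixed load below one. Independent sets of a graph of degree at most $\Delta$ are the matchings of a hypergraph with edges of size at most $\Delta+1$. Theorem 3(b) thus shows that their theorem does not extend to hypergraphs of large bounded edge size.

*Hard-Core Model:* The scale $\ln\Delta/\Delta$ also appears in the local occupancy method and its relatives [13]–[15], which bound occupancies and partition functions from below in locally sparse graphs. We prescribe the occupancies, bound the fugacities, and assume no local sparsity. From that method we borrow the conditioning outside a neighborhood and the use of entropy. Bounding a variance by conditioning outside an independent set appears in [16], and integrating variance bounds appears in [17]. Our construction starts from the phase gadget of Sly [18] and of Sly and Sun [19].

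## V. Conclusion and Discussion

With single-path probes, extrapolated busy times never approve an unschedulable rate, even where the additive model fails. In the other direction, a saturated reading under ideal CSMA guarantees only a load of about $\ln\Delta/\Delta$.

These are worst-case statements in an idealized model, without hidden terminals or measurement noise. Our proof of Theorem 3 needs a very large $\Delta$, and the networks in part (b) are large and not geometric. For the degrees found in homes, Theorems 1 and 2 are the relevant results. We leave open the smallest $\Delta$ for which $\theta^*(\Delta)<1$.

## Appendix

### A. Proof of Theorem 1

Let all $\gamma_i\ge0$, and let $I^{(i)}$ be the active set during probe $i$. Give each pair $(i,K)$, with $K$ an independent set, an independent exponential clock of rate $\gamma_i\mathbb P(I^{(i)}=K)$. Link $v$ watches the clocks whose set meets $\mathcal I_v$. It is *selected* if the first of them to ring has a set that contains $v$.

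Suppose that two adjacent links are both selected. Each then watches the clock that selected the other, so the two clocks coincide. This is impossible, because the set of that clock is independent. The selected links therefore form an independent set.

If $s_v(\boldsymbol x)>0$, then $v$ is selected with probability

$$\frac{\sum_i\gamma_is_v(\boldsymbol x^{(i)})}{\sum_i\gamma_i\mu_v^{(i)}}=\frac{s_v(\boldsymbol x)}{\hat\mu_v(\boldsymbol x)}.$$

This proves (1). If each probe uses a single path, then every $\boldsymbol x\succeq\boldsymbol 0$ has nonnegative coefficients, so the probes are sound.

Now suppose that some probe uses several paths. A nonnegative matrix has a nonnegative inverse only if it has exactly one nonzero entry per row. Hence some unit vector $\boldsymbol e_j=\sum_i\gamma_i\boldsymbol x^{(i)}$ has a coefficient $\gamma_k<0$. The probe $\boldsymbol x^{(k)}$ is not a multiple of $\boldsymbol e_j$, so it uses a path $j'\ne j$. Since $\sum_i\gamma_ix^{(i)}_{j'}=0$, we get

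$$\omega:=\sum_{i:\gamma_i>0}\gamma_ix^{(i)}_{j'}>0.$$

Let path $j$ have two conflicting links $v_1,v_2$. Let path $j'$ have four links $u_1,u_1',u_2,u_2'$, where $u_h$ and $u_h'$ conflict only with $v_h$. Every other path has one isolated link. All links have the same capacity $c$, large enough for the transmissions of any probe to fit in disjoint intervals.

In the probes with $\gamma_i>0$, let $u_h$ and $u_h'$ transmit together. Let all other transmissions be disjoint. At $\boldsymbol e_j$, the prediction is $(2-\omega)/c$ at $v_1$ and $v_2$, and at most $1/c$ elsewhere. The load is $2/c$, so (1) fails. ∎

### B. Two Inequalities for the Hard-Core Law

In both lemmas, $S$ is a set of links in a CSMA network. Further, $J$ is a random independent subset of $S$, drawn independently of $I$, with $y_u=\mathbb P(u\in J)>0$ for all $u\in S$. We write $Z(U)$ for the sum of $\prod_{u\in K}\lambda_u$ over the independent sets $K\subseteq U$.

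**Lemma 1:** If $\lambda_u\le\Lambda$ on $S$, then

$$-\ln\mathbb P(I\cap S=\emptyset)\le(1+\Lambda)\sum_{u\in S}\frac{s_u}{y_u}.$$

*Proof:* Let $Y=\sum_{u\in I\cap S}1/y_u$. For $t\ge0$, let $\mathbb P_t$ be the hard-core law in which $\lambda_u$ is multiplied by $e^{-t/y_u}$ for $u\in S$. Put $m(t)=\mathbb E_tY$. Differentiating $\ln\mathbb E e^{-tY}$ gives

$$-\ln\mathbb P(I\cap S=\emptyset)=\int_0^\infty m(t)\,dt,\qquad m'(t)=-\operatorname{Var}_tY .$$

Fix $J$ and condition on $I\setminus J$. The links of $J$ with no active neighbor are then active independently, each with probability at most $\Lambda/(1+\Lambda)$. The law of total variance gives

$$\operatorname{Var}_tY\ge\frac1{1+\Lambda}\sum_{u\in J}\frac{\mathbb P_t(u\in I)}{y_u^2}.$$

Averaging over $J$ yields $-m'\ge m/(1+\Lambda)$. Hence $m(t)\le m(0)e^{-t/(1+\Lambda)}$, and we integrate. ∎

The next lemma allows some large fugacities, at a cost that is only logarithmic in them.

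**Lemma 2:** Let $S$ be partitioned into $A$ and $B$, with $\lambda_u\le\Lambda$ on $A$. For $0<\eta<1$,

$$-\ln\mathbb P(I\cap S=\emptyset)\le\frac1{1-\eta}\left[(1+\Lambda)\sum_{u\in A}\frac{s_u}{y_u}+\sum_{u\in B}s_u\ln\frac{1+\lambda_u}{\eta y_u}\right].$$

*Proof:* Let $U$ be the set of links of $S$ with no neighbor in $I\setminus S$. Given $U$, the set $I\cap S$ is hard-core on $U$. By Jensen's inequality,

$$-\ln\mathbb P(I\cap S=\emptyset)=-\ln\mathbb E\,\frac1{Z(U)}\le\mathbb E\ln Z(U).$$

Fix $U$. Let $p_u$ be the conditional probability that $u$ is active, and let $\pi$ be the conditional law of $K=I\cap B$. Let $U_K$ be the set of links of $U\cap A$ with no neighbor in $K$. Then $\pi(K)=Z(U_K)\prod_{u\in K}\lambda_u/Z(U)$, so

$$\ln Z(U)=\mathbb E_\pi\Big[-\ln\pi(K)+\sum_{u\in K}\ln\lambda_u+\ln Z(U_K)\Big].$$

The entropy of $\pi$ is at most its cross-entropy with the product law on $U\cap B$ that has odds $z_u=\eta y_u\ln(1+\lambda_u)$. Therefore

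$$\ln Z(U)\le\sum_{u\in U\cap B}\Big[p_u\ln\frac{\lambda_u}{z_u}+\ln(1+z_u)\Big]+\mathbb E_\pi\ln Z(U_K).$$

We bound the three terms in turn. Since $\ln(1+\lambda)\ge\lambda/(1+\lambda)$, we have $\lambda_u/z_u\le(1+\lambda_u)/(\eta y_u)$. Since $J$ is an independent set,

$$\sum_{u\in U\cap B}\ln(1+z_u)\le\eta\sum_{u\in U}y_u\ln(1+\lambda_u)=\eta\,\mathbb E_J\ln Z(J\cap U)\le\eta\ln Z(U).$$

Finally, given $K$, the set $I\cap A$ is hard-core on $U_K$. Lemma 1, applied to that network, gives

$$\mathbb E_\pi\ln Z(U_K)\le(1+\Lambda)\sum_{u\in U\cap A}\frac{p_u}{y_u}.$$

Move $\eta\ln Z(U)$ to the left-hand side and average over $U$. ∎

### C. Proofs of Theorems 2 and 3(a)

Both proofs use two observations.

First, if the load is at most $\theta$, some random independent set has marginals $\boldsymbol s/\theta$. If $v$ has a neighbor, then $s_v<\theta$. Conditioning that set on not containing $v$ gives a random independent subset of $N(v)$ with

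$$y_u=\frac{s_u}{\theta-s_v}.\tag{3}$$

Second, for $0<t\le1$, the vector $t\boldsymbol s$ is the airtime vector of a CSMA network on $G$. Its fugacities and idle times are continuous in $t$. As $t\to0$, the idle times tend to one by the union bound, and the fugacities tend to zero by (2).

*Proof of Theorem 2:* Consider any CSMA network with degrees at most $\Delta$ and load $\rho$. Let $\Lambda=\lambda_v$ be its largest fugacity. Combining (2), (3) and Lemma 1 gives

$$\frac{\Lambda}{1+\Lambda}\le s_v\,e^{(1+\Lambda)\Delta(\rho-s_v)},$$

which also holds if $v$ is isolated. Since $ze^{-\kappa z}\le1/(e\kappa)$, it follows that

$$\Delta\Lambda\le e^{(1+\Lambda)\Delta\rho-1}.$$

If $\Lambda=1/W$, the left-hand side is $e^W$, which forces $\Delta\rho\ge W$.

Now let $\rho\le W/\Delta$. For $t<1$, the largest fugacity at $t\boldsymbol s$ is never equal to $1/W$, and it tends to zero with $t$. By continuity, it is at most $1/W$ at $t=1$. Lemma 1, with $S=\mathcal I_v$ and $y_u=s_u/\rho$, then bounds every idle time. ∎

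*Proof of Theorem 3(a):* Put $g=2\sqrt\ell-5\ln\ell$, $\tau=\ell+g$ and $\theta=\tau/\Delta$. Write $a_v=\Delta s_v\le\tau$, and define

$$\Psi(a)=\max\{\tau-a,\ \ell-3\ln\ell\},\qquad E=\max_v\big[-\ln f_v-\Psi(a_v)\big].$$

We claim that, at any load at most $\theta$, $E\le4$ implies $E\le3$. This suffices. Along $t\boldsymbol s$, the quantity $E$ is continuous and is negative for small $t$, so $E\le3$ at $t=1$. Then $-\ln f_v\le\tau+3\le\ell+2\sqrt\ell$ for all $v$.

Assume $E\le4$. By (2), $\lambda_u\le a_ue^{\Psi(a_u)+4}/\Delta$ for every link $u$. Call $u$ *heavy* if $\lambda_u>1/\ell$, and *light* otherwise. If $\Psi(a_u)=\ell-3\ln\ell$, then $\lambda_u\le e^4\tau/\ell^3\le1/\ell$. A heavy link therefore has $\Psi(a_u)=\tau-a_u$, and

$$1+\lambda_u\le(\ell+1)\lambda_u\le(\ell+1)\,a_u\,e^{g-a_u+4}.$$

Fix a link $v$. If it is isolated, then $-\ln f_v=o(1)$ and there is nothing to prove. Otherwise, take $y_u$ from (3), so that $1/y_u\le\tau/a_u$. A heavy neighbor $u$ satisfies

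$$\frac{\ell(1+\lambda_u)}{y_u}\le e^4\ell(\ell+1)\tau\,e^{g-a_u}\le\ell^4e^{g-a_u},$$

and hence

$$\Delta s_u\ln\frac{\ell(1+\lambda_u)}{y_u}\le a_u(g+4\ln\ell-a_u)\le\Big(\sqrt\ell-\frac{\ln\ell}2\Big)^2\le\ell-3\ln\ell\le\Psi(a_v).$$

A light neighbor $u$ satisfies $\Delta s_u/y_u=\tau-a_v\le\Psi(a_v)$.

Given $v\notin I$, the set $I$ is hard-core on $G-v$, and each $u\in N(v)$ has airtime $s_u/(1-s_v)$. Apply Lemma 2 to this network with $S=N(v)$, with $B$ the heavy neighbors, and with $\Lambda=\eta=1/\ell$. As there are at most $\Delta$ neighbors,

$$-\ln f_v\le-\ln(1-s_v)+\frac{1+1/\ell}{(1-1/\ell)(1-s_v)}\,\Psi(a_v).$$

Here $s_v\le\tau/\Delta$ and $\Psi(a_v)\le\tau=(1+o(1))\ell$. The right-hand side is thus at most $\Psi(a_v)+2+o(1)$, uniformly in $v$ and in the network. This proves the claim. ∎

### D. Proof of Theorem 3(b)

Put

$$D=\Delta-1,\qquad H=10\ln\ell,\qquad\lambda_0=H/\Delta.$$

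For large $\Delta$, $\lambda_0$ exceeds $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta\sim e/\Delta$. Let $F(r)=\lambda_0(1+r)^{-D}$. Let $r^-$ and $r^+=F(r^-)$ be the smallest and the largest fixed points of $F\circ F$. We use the following published result, which holds for all $\Delta\ge3$ and $\lambda_0>\lambda_c$.

**Gadget** ([19, Section 4]; see also [20, Definition 7 and Lemma 9]): For every integer $k\ge1$ and every $\zeta>0$, there is a bipartite graph with degrees at most $\Delta$, with sides labeled $+$ and $-$, and with $k$ *terminals* of degree at most $D$ on each side, such that the following holds. Under the hard-core law with all fugacities $\lambda_0$, the joint law of the terminals is within total variation distance $\zeta$ of $\frac12(Q^++Q^-)$. Under $Q^{\phi}$, for $\phi\in\{+,-\}$, the terminals are independent, and those on side $\sigma$ are active with odds $r^{\sigma\phi}$.

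Each gadget supplies one random bit, which many terminals reveal. We first design a tree that is driven by such bits, and then attach it to gadgets.

*Step 1: Trees driven by bits.* Choose $b$ with $2^b\ge\Delta$, and call the elements of $\Phi=\{+,-\}^b$ *phases*. We consider rooted trees in which each vertex has at most $D$ children. Inner vertices have fixed fugacities. Each leaf has a label $(i,\sigma)$ and has fugacity $r^{\sigma\phi_i}$ in phase $\phi$. Whenever a tree is used as a child below, a fresh copy is meant.

In a given phase, let $R_u$ be the odds that $u$ is active in the subtree rooted at $u$. The usual tree recursion is

$$R_u=\lambda_u\prod_{w\text{ child of }u}(1+R_w)^{-1}.\tag{4}$$

Given that its parent is inactive, $u$ is active with probability $R_u/(1+R_u)$. Its airtime in the whole tree is therefore at most $\min\{1,R_u\}$.

*Step 2: Logic at small airtime.* Call $R$ *low* if $R\le1/(\ell\Delta)$, and *high* if $H/(2\Delta)\le R\le H/\Delta$. We have $(1+H/(2\Delta))^{-\lfloor D/2\rfloor}\le e^{-H/5}=\ell^{-2}$ for large $\Delta$. Hence (4) gives

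$$\begin{aligned}R_u&\ge\lambda_ue^{-1/\ell}&&\text{if all children are low},\\ R_u&\le\lambda_u/\ell^2&&\text{if at least }\lfloor D/2\rfloor\text{ children are high}.\end{aligned}\tag{5}$$

For $\lambda_u=\lambda_0$, the result is high in the first case and low in the second. In particular, $F\circ F$ maps the interval of low values into itself. So $r^-$ is low and $r^+$ is high, and a leaf $(i,\sigma)$ is high if $\phi_i=\sigma$ and low otherwise.

A vertex of fugacity $\lambda_0$, whose children are $\lfloor D/2\rfloor$ copies of each of two trees, computes the NOR of these trees. Every Boolean function has a NOR formula. Thus, for any set of phases, some tree with all inner fugacities equal to $\lambda_0$ is high on that set and low elsewhere.

Let $c=\lceil\sqrt\ell\rceil+3$ and $q=\lfloor D/c\rfloor$. Split $\Phi$ into classes $\Phi_1,\dots,\Phi_q$ whose sizes differ by at most one. Each class contains a fraction at most $1/q+2^{-b}\le(c+2)/\Delta$ of the phases. Let $L_j$ be a tree as above for $\Phi_j$.

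*Step 3: Boosters.* Let $\beta=\ell+\sqrt\ell+4$. The *booster* $B_j$ has a root of fugacity $\beta/\Delta$, whose children are $D$ copies of $L_j$. By (5), this root has

$$R\le\frac2{\ell\Delta}\ \text{ on }\Phi_j,\qquad R\ge\frac{\beta-2}\Delta\ \text{ elsewhere}.$$

*Step 4: Runaway.* Let $A_0=e^{\sqrt\ell}$ and $A_{n+1}=A_n^2$. We construct trees $T_j^n$, whose roots we call *detectors*, such that the root of $T_j^n$ has

$$R\ge A_n\ \text{ on }\Phi_j,\qquad R\le1/\Delta\ \text{ elsewhere}.\tag{6}$$

The root of $T_j^0$ has fugacity $eA_0$, and its children are $D$ copies of $B_j$. On $\Phi_j$, we get $R\ge eA_0e^{-2/\ell}\ge A_0$. Elsewhere, $D\ln(1+(\beta-2)/\Delta)\ge\beta-3$ gives $R\le eA_0e^{-(\beta-3)}=1/\Delta$.

The root of $T_j^{n+1}$ has fugacity $eA_n^2$. Its children are $c$ copies of $T_i^n$ for each $i\ne j$, so there are at most $D$ of them. On $\Phi_j$, all children have odds at most $1/\Delta$, and hence

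$$R\ge eA_n^2(1+1/\Delta)^{-D}\ge A_{n+1}.$$

In any other phase, $c$ children have odds at least $A_n$, and hence

$$R\le eA_n^{2-c}\le e\,A_0^{-1-\sqrt\ell}\le1/\Delta.$$

This proves (6).

Choose $n$ with $A_n>2/\delta$. Let $T$ have a root $o$ of fugacity $1/\Delta$ with children $T_1^n,\dots,T_q^n$. In every phase, one child has odds at least $A_n$. The idle time of $o$ is therefore at most $1/(1+A_n)<\delta/2$. The children of $o$ have fugacity $eA_n>1/\delta$.

Averaged over a uniformly random phase, the airtimes are at most

- $H/\Delta$ for the inner vertices of the trees $L_j$, and for $o$;
- $\beta/\Delta$ for the roots of the boosters;
- $(c+3)/\Delta$ for the detectors, by (6) and the size of the classes.

No two booster roots are adjacent, and $H\le c+3\le\beta$. Two adjacent inner vertices thus have total averaged airtime at most $(\beta+c+3)/\Delta$.

*Step 5: Attaching the gadgets.* Attaching a single copy of $T$ would bias the phases, so we symmetrize. Take $b$ disjoint gadgets with enough terminals, and one copy $T^\psi$ of $T$ for each $\psi\in\Phi$. Identify each leaf $(i,\sigma)$ of $T^\psi$ with its own terminal on side $\sigma\psi_i$ of gadget $i$. All gadget vertices keep the fugacity $\lambda_0$. The resulting network has degrees at most $\Delta$.

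Consider the joint state of all the tree vertices, leaves included. Its probability is proportional to the product of three factors:

- the probabilities of the leaf states in the separate gadgets;
- the fugacities of the active inner vertices;
- the indicator that no tree edge has both ends active.

The trees are fixed, so this law is a continuous function of the laws of the terminals. As $\zeta\to0$, it converges to a mixture over $\phi\in\Phi$. In component $\phi$, the trees are independent, and $T^\psi$ follows the hard-core law of $T$ in phase $\psi\phi$, where the product is taken coordinatewise.

Let $z(\phi)$ be the partition function of $T$ in phase $\phi$, divided by the product of $1+r^{\sigma\phi_i}$ over its leaves $(i,\sigma)$. Component $\phi$ has weight proportional to $\prod_{\psi\in\Phi}z(\psi\phi)$, which does not depend on $\phi$. Each copy of $T$ therefore sees a uniformly random phase in the limit.

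For small enough $\zeta$, each copy of $o$ has idle time below $\delta$. The inner vertices induce a forest, whose load is at most $(\beta+c+4)/\Delta$. The gadgets are bipartite and have airtimes at most $\lambda_0$ by (2), so their load is at most $2H/\Delta$. By subadditivity, the load of the network is at most

$$\frac{\beta+c+4+2H}{\Delta}\le\frac{\ell+2\sqrt\ell+12+20\ln\ell}{\Delta}\le\frac{\ell+2\sqrt\ell+21\ln\ell}{\Delta}$$

for large $\Delta$. ∎
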